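# Unconditional Convergence in Nearly Linear Time for the $q$-th-Powered $\ell_p$-Norm Weber Location Problem, for All $1<p<\infty$ and $q\ge1$

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weber location problem asks for the point that minimizes a weighted sum of $q$-th powers of $\ell_p$ distances to $m$ points in $\mathbb R^d$. Lai, Wu, Fang, Chen and Li gave a descent algorithm for $1\le q\le p<2$. Their theorem guarantees convergence to the minimum only when the iterates have a nonsingular cluster point, and it gives no rate. We give algorithms that converge to the minimum from every starting point, for every fixed $1<p<\infty$ and $q\ge1$. For $q>1$, a deterministic Weiszfeld-type iteration has a linear rate that depends only on $p$ and $q$, and it reaches relative error $\varepsilon$ in $O(md\log(1/\varepsilon))$ operations. For $q=1$, a randomized algorithm reaches this error in $md\,\mathrm{polylog}(md/\varepsilon)$ expected operations. The main new case is $q=1$, $p>2$, where the Hessian can be an arbitrary graph Laplacian. Thus the geometric median can be computed to high accuracy in nearly linear time in every fixed $\ell_p$ norm with $p<\infty$.

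## 1 Introduction

The Weber location problem is a basic model in facility location and robust estimation. Given points $x_1,\dots,x_m\in\mathbb R^d$ and weights $\xi_i>0$ with $\sum_i\xi_i=1$, its $q$-th-powered $\ell_p$-norm version is
$$x_*\in\arg\min_{y\in\mathbb R^d}C(y),\qquad C(y):=\sum_{i=1}^m\xi_i\|y-x_i\|_p^q. \tag{1}$$
We write $C_*=C(x_*)$. The index $i$ runs over data points and the index $t$ over coordinates. For $p=q=1$, coordinatewise weighted medians solve (1) exactly in $O(md)$ operations, so we assume $1<p<\infty$.

### 1.1 The Convergence Problem

The Weiszfeld update replaces $y_t$ by the average of the $x_{it}$ with weights
$$\xi_i\|y-x_i\|_p^{q-p}|y_t-x_{it}|^{p-2}. \tag{2}$$
For $p<2$ these weights are infinite on the singular set, where $y_t=x_{it}$ for some $i,t$. The algorithm $q$P$p$NWAWS of Lai et al. [1] takes a subgradient step on that set. Their Convergence Theorem, for $1\le q\le p<2$, asserts that the cost values converge. For $p>1$ it adds two conditional statements: the iterates converge if only finitely many are singular, and they converge to $x_*$ if they have a nonsingular cluster point.

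A linear rate is observed in their experiments, but it does not hold for that algorithm in general. Take $1<p<2$ and the four points $(\pm1,\pm1,0)$ with equal weights, so that $x_*=0$. For small $s>0$ the point $(s,0,0)$ is singular, and the subgradient used there is $(g(s),0,0)$ with $0<g(s)=O(s)$. The line search starts from the step size $g(s)$ and only shrinks it. Hence $s_k-O(s_k^2)\le s_{k+1}\le s_k$, and the error decays no faster than $1/k$.

### 1.2 Many Flat Directions for $p>2$

A rate that holds for all data and all exponents faces three obstacles.

1. Near the singular set the curvature blows up if $p<2$, and it can vanish if $p>2$.
2. For $q=1$ each summand is linear along rays and has a kink at its data point.
3. For $q=1$ and $p>2$ there can be many nearly flat directions. Given a weighted graph on $\{1,\dots,d\}$, place the points $\pm(e_s+e_t)$ with weight $\xi_{st}$ for each edge $st$. The origin is optimal. By formula (16) below, the Hessian there is a positive multiple of the Laplacian form $\sum\xi_{st}(h_s-h_t)^2$.

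**Our contributions are the following.**

1. For all $p,q>1$ we truncate the weights (2) at computable levels. The resulting iteration is defined everywhere, costs $O(md)$ per step, and has a linear rate independent of the data.
2. For $q=1$ we show that halving a smoothing parameter requires only a short move, however ill-conditioned the instance is.
3. For $q=1$ and $p>2$ we solve the local problems in about $\min(m,d)$ steps that each cost about $m+d$.
4. We obtain a Convergence Theorem with no assumption on the iterates and with nearly linear total cost.

## 2 Related Works

### 2.1 Weiszfeld-Type Algorithms

For $q=1$ and $1\le p\le2$, Brimberg and Love proved convergence provided that no iterate is singular [3]. They also showed that the local rate can be sublinear at a singular optimum [4]. Morris [5] treated a smoothed version of (1). Rodríguez-Chía and Valero-Franco [6] gave a convergent scheme for $q=1$, $p>2$, also through an approximated problem. De-singularity subgradients were introduced for $p=2$ in [2] and extended to $p<2$ in [1]. These results give no global rate independent of the data.

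### 2.2 High-Accuracy Algorithms

For $(p,q)=(2,1)$, Cohen, Lee, Miller, Pachocki and Sidford [7] achieve time $O(md\log^3(m/\varepsilon))$. For $q=1$ and general $p$ there are polynomial-time interior-point methods [8, 9].

A recent preprint [10] develops an interior-point method for two-sparse finite sums. With one radius variable per data point, the case $q=1$ becomes such a sum, with $O(md)$ terms and $m+d$ variables. We have not derived the bound that [10] gives for it, which may be comparable to ours for some ratios $m/d$. We know of no earlier nearly linear high-accuracy bound for the $\ell_p$ median with $p>2$ that holds for all $m$ and $d$.

### 2.3 Techniques We Build On

Replacing a Taylor remainder by a constant-factor model is the iterative refinement of Adil, Kyng, Peng and Sachdeva [11]. Our function $\Gamma$ is a variant of the one used there and in [12]. Following a path of smoothed medians while treating one flat direction separately comes from [7]. Boosting a crude oracle by non-Euclidean gradient descent is familiar from flow algorithms [13, 14]. We also use prune-and-search [15], Laplacian solvers [16, 17], diagonal scaling of matrices of factor width two [18, 19], and leverage-score sampling [20, 21].

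## 3 Nearly Linear Time Algorithms without Singularity

The construction has four steps: estimates for Taylor remainders, the update for $q>1$, the update for $q=1$, and the convergence theorem.

We write $\|\cdot\|=\|\cdot\|_p$, and $\|\cdot\|_*$ for its dual norm. The gradient of $\|\cdot\|$ at $v\ne0$ is $J(v)$, and $J(0):=0$. Put
$$\sigma=\min(2,p),\qquad \kappa=\max(2,p),\qquad D_G(v,h)=G(v+h)-G(v)-\langle\nabla G(v),h\rangle .$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $p$ and $q$. When $\lesssim$ occurs in a hypothesis, the constants in the conclusion may depend on its constant. We count real operations, including comparisons, powers, exponentials, logarithms and random samples.

### 3.1 Characterization of the Remainders

Define
$$\Gamma(v,h)=\sum_{t:\,h_t\ne0}(|v_t|+|h_t|)^{p-2}h_t^2 .$$

**Lemma 1.** *(a) The function $\Gamma(v,\cdot)$ is even and convex, and $D_{\|\cdot\|^p}(v,h)\asymp\Gamma(v,h)$. For $0\le\lambda\le1$ and $h\neq 0$,*
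$$\lambda^\kappa\Gamma(v,h)\le\Gamma(v,\lambda h)\le\lambda^\sigma\Gamma(v,h), \tag{3}$$
$$(\|v\|+\|h\|)^{p-\kappa}\|h\|^\kappa\le\Gamma(v,h)\le(\|v\|+\|h\|)^{p-\sigma}\|h\|^\sigma. \tag{4}$$
*In particular, $\Gamma(v,h+h')\lesssim\Gamma(v,h)+\Gamma(v,h')$.*

*(b) Let $G=\psi(\|\cdot\|)$ be continuously differentiable, with $\psi\in C^2(0,\infty)$, and let $c>0$. If $\psi''(r)\asymp\psi'(r)/r\asymp c\,r^{p-2}$ at all positive norms $r$ attained on the segment $[v,v+h]$, then $D_G(v,h)\asymp c\,\Gamma(v,h)$.*

*(c) If $q>1$, then for $0\le\lambda\le1$ and $h\ne0$,*
$$D_{\|\cdot\|^q}(v,h)\asymp(\|v\|+\|h\|)^{q-p}\Gamma(v,h),\qquad D_{\|\cdot\|^q}(v,\lambda h)\lesssim\lambda^{\min(\sigma,q)}D_{\|\cdot\|^q}(v,h). \tag{5}$$

See Supplementary B.1 for the proof.

### 3.2 Update Formula for $q>1$

Here $C$ is continuously differentiable. At a point $y$, put $v_i=y-x_i$, $r_i=\|v_i\|$ and $g=\nabla C(y)$, and suppose $g\ne0$. Let $\nu>0$ be a guess for $C(y)-C_*$. Take the least $R>0$ with $R^q\sum_{r_i\le R}\xi_i\ge\nu$. Then
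$$R^q\sum_{r_i<R}\xi_i\ \le\ \nu\ \le\ R^q\sum_{r_i\le R}\xi_i. \tag{6}$$
Put $c_i=\xi_i\max(r_i,R)^{q-p}$. If $g_t=0$, set $h_t=0$. Otherwise let $s_t>0$ be the unique solution of
$$s_t\sum_ic_i\max(|v_{it}|,s_t)^{p-2}=|g_t|, \tag{7}$$
and put $\alpha_t=\sum_{|v_{it}|>s_t}c_i|v_{it}|^{p-2}$ and $\beta_t=\sum_{|v_{it}|\le s_t}c_i$. With the convention $1/0=\infty$, define
$$h_t=-\operatorname{sgn}(g_t)\min\Big\{\frac{|g_t|}{\alpha_t},\Big(\frac{|g_t|}{\beta_t}\Big)^{\frac1{p-1}}\Big\},\qquad \mathbf T_\nu(y)=y+\frac{\theta\nu}{|\langle g,h\rangle|}\,h. \tag{8}$$
When neither truncation is active, $h$ is $q$ times the Weiszfeld displacement.

**Theorem 2 (Descent Property for $q>1$).** *The point $\mathbf T_\nu(y)$ can be computed in $O(md)$ operations. There is $\theta=\theta(p,q)\in(0,1)$ such that $C(y)-C_*\ge\nu$ implies $C(\mathbf T_\nu(y))\le C(y)-\theta\nu/2$.*

See Supplementary B.2. Algorithm 1 accepts the step if this decrease occurs, and halves $\nu$ if it does not.

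### 3.3 Update Formula for $q=1$

We smooth the norm with an exponentially small tail. Let
$$\psi(r)=\int_0^r(1-e^{-s})^{p-1}ds,\qquad \Psi_\mu(v)=\mu\psi(\|v\|/\mu),\qquad f_\mu(y)=\sum_i\xi_i\Psi_\mu(y-x_i).$$
The function $f_\mu$ is convex and continuously differentiable. Only the gradients $\nabla\Psi_\mu(v)=\psi'(\|v\|/\mu)J(v)$ will be evaluated. Bernoulli's inequality and integration give
$$0\le1-\psi'(r)\le pe^{-r},\qquad f_\mu\le C\le f_\mu+p\mu. \tag{9}$$

To pass from $2\mu$ to $\mu$ at a point $\hat y$, fix $0<\delta\le1/2$. Put $\Lambda=2\ln(p/\delta)$ and $I=\{i:\|\hat y-x_i\|\le\Lambda\mu\}$, and define
$$\hat g=\sum_{i\in I}\xi_i\nabla\Psi_{2\mu}(\hat y-x_i)+\sum_{i\notin I}\xi_i\nabla\Psi_\mu(\hat y-x_i),\qquad F(y)=f_\mu(y)-\langle\hat g,y\rangle. \tag{10}$$

**Lemma 3 (Trapping Ball).** *We have $\|\hat g\|_*\le1$ and $\|\hat g-\nabla f_{2\mu}(\hat y)\|_*\le\delta$. Radial retraction onto the ball $\mathcal B=\{y:\|y-\hat y\|\le2\Lambda\mu\}$ never increases $F$. In particular, $F$ attains its global minimum in $\mathcal B$.*

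See Supplementary B.3.

It remains to minimize $F$. Rescale lengths so that $\mu=1$, which does not change gradients. At the current point $y$, put $v_i=y-x_i$, $r_i=\|v_i\|$ and $\bar r_i=\max(r_i,1)$. If $r_i>4$, let $u_i=v_i/r_i$ and $\phi_i=J(v_i)$. Otherwise let $u_i=\phi_i=0$. Define $P_ih=h-\langle\phi_i,h\rangle u_i$, $\pi_i=\xi_i\bar r_i^{\,1-\kappa}$, and
$$\Omega(h)=\sum_i\xi_i\Big[\bar r_i^{\,1-p}\,\Gamma(v_i,P_ih)+e^{-r_i}\langle\phi_i,h\rangle^2\Big]. \tag{11}$$

**Lemma 4 (Local Model).** *For $\|h\|\le1$,*
$$D_F(y,h)\asymp\Omega(h),\qquad \sum_i\pi_i\|P_ih\|^\kappa\lesssim\Omega(h)\lesssim\|h\|^\sigma. \tag{12}$$

See Supplementary B.4. After one randomly chosen direction $u_j$ is split off, this model reduces to a separable problem if $p\le2$. If $p>2$, it reduces to the following problem.

**Lemma 5 (Coupled Subproblem).** *Let $p>2$, $U\ge2$, $\|u_i\|\le1$ and $0\le a_{it},a_i\le U$. Put*
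$$Q(z)=\min_{w\in\mathbb R^m}\Big\{\sum_{i,t}a_{it}(z_t-u_{it}w_i)^2+\sum_ia_iw_i^2\Big\}, \tag{13}$$
*and assume that for each $z$ some minimizer satisfies $\|w\|_\infty\le\|z\|$. Let $\Phi(z)=\langle b,z\rangle+Q(z)+\|z\|^2$. Suppose that $\zeta>0$ and an unknown point $z^\circ$ satisfy $\|z^\circ\|^2\lesssim\zeta$ and $\Phi(0)-\Phi(z^\circ)\le U\zeta$. Then $md\,\mathrm{polylog}(mdU)$ operations produce, with probability at least $3/4$, a point $z$ with $\Phi(z)\le\Phi(z^\circ)+\zeta$.*

See Supplementary B.5.

**Theorem 6 (Descent Property for $q=1$).** *Let $\mu=1$, $g=\nabla F(y)$ and $0<\nu\le1$. There is a randomized procedure that uses $md\,\mathrm{polylog}(2md/\nu)$ operations and returns $O(\log(2/\nu))$ vectors, with the following property. If some $h^\circ$ satisfies*
$$\|h^\circ\|\le1,\qquad\langle g,h^\circ\rangle=-\nu,\qquad D_F(y,h^\circ)\le\nu, \tag{14}$$
*then with probability at least $1/2$ some returned vector $h$ has $-\langle\nabla F(y+h),h\rangle\gtrsim\nu$.*

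See Supplementary B.6. By convexity, $F(y)-F(y+h)\ge-\langle\nabla F(y+h),h\rangle$, so a decrease can be certified from a gradient. Algorithm 2 alternates these steps with retraction onto $\mathcal B$, and halves $\mu$ whenever $\nabla F$ is small.

### 3.4 Convergence Theorem

For $q>1$, let $y_{(k)}$ be the iterates of Algorithm 1. For $q=1$, let $y_{(k)}$ be the cheaper of $y_{(k-1)}$ and the output of Algorithm 2 run from $y_{(0)}$ with $\varepsilon=2^{-k}$.

**Theorem 7 (Convergence Theorem).** *Fix $1<p<\infty$ and $1\le q<\infty$. For all data and every starting point, the costs $C(y_{(k)})$ are non-increasing, and the following hold.*

*(a) If $q>1$, each iteration is deterministic and takes $O(md)$ operations. There is $k_0=k_0(p,q)$ such that*
$$C(y_{(k)})-C_*\le2^{-\lfloor k/k_0\rfloor}C(y_{(0)}),\qquad\|y_{(k)}-x_*\|\lesssim2^{-k/(k_0\max(\kappa,q))}\,C(y_{(0)})^{1/q}. \tag{15}$$

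*(b) If $q=1$, then $C(y_{(k)})-C_*\le2^{-k}C(y_{(0)})$ with probability one. The first $k$ iterates take $O(md\,(k+\log(md))^{c_0})$ expected operations, where $c_0$ is an absolute constant. If the data are not collinear, then $\|y_{(k)}-x_*\|\le K2^{-k/\kappa}$, where $K$ depends on the instance and on $y_{(0)}$.*

*(c) From $y_{(0)}=\sum_i\xi_ix_i$, a point of cost at most $(1+\varepsilon)C_*$, with $0<\varepsilon\le1/2$, is found in $O(md\log(1/\varepsilon))$ operations if $q>1$, and in $O(md\log^{c_0}(md/\varepsilon))$ expected operations if $q=1$.*

See Supplementary B.7. The iterates and the minimizer may be singular, and the operation counts involve no condition number.

## 4 Conclusions and Future Works

Theorem 7 replaces the conditional convergence in [1] by unconditional convergence with a complexity bound, and it removes the restrictions $p<2$ and $q\le p$. The example in Section 1.1 shows that the algorithm of [1] had to be changed to obtain such a rate.

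The results are theoretical, and we report no experiments. The constants are not uniform in $p$ and $q$, the exponent $c_0$ is not optimized, and bit complexity is not analyzed. We leave open a deterministic $O(md\log(1/\varepsilon))$ bound for $q=1$, $p>2$. The cases $p=\infty$ and $p=1<q$ are not treated here.

# Supplementary Material

## A Solving Algorithms

Both algorithms return $y_{(0)}$ if $C(y_{(0)})=0$.

**Algorithm 1 ($q>1$).** Set $y=y_{(0)}$ and $\nu=C(y_{(0)})/2$. Each iteration does the following.

1. If $\nabla C(y)=0$, stop. All later iterates equal $y$.
2. If $C(\mathbf T_\nu(y))\le C(y)-\theta\nu/2$, replace $y$ by $\mathbf T_\nu(y)$. Otherwise halve $\nu$.

**Algorithm 2 ($q=1$, accuracy $\varepsilon\le1/2$).** Let $c=c(p)>0$ be small. Set $\delta=c\varepsilon^2$, $y=y_{(0)}$ and $\mu=\delta^{-1/(\sigma-1)}C(y_{(0)})$. While $\mu>\delta C(y_{(0)})$, run the following phase. Then return $y$.

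1. Halve $\mu$, set $\hat y=y$, and form $F$ by (10). During the phase, measure lengths in units of $\mu$.
2. While $\|\nabla F(y)\|_*>\delta$, run the following round.
   - Apply Theorem 6 for every power of two $\nu\in[c\,\delta^{\sigma/(\sigma-1)}/\Lambda,\ 1]$.
   - Among the returned vectors and $0$, choose the $h$ that maximizes $-\langle\nabla F(y+h),h\rangle$.
   - Replace $y$ by the radial retraction of $y+h$ onto $\mathcal B$.

## B Proofs

### B.1 Proof of Lemma 1

(a) For $a\ge0$ and $s>0$, the second derivative of $(a+s)^{p-2}s^2$ is
$$(a+s)^{p-4}\big[2a^2+4(p-1)as+p(p-1)s^2\big]>0,$$
and the first derivative vanishes at $s=0$. This gives convexity.

The ratio of $|1+s|^p-1-ps$ to $(1+|s|)^{p-2}s^2$ is positive and continuous for $s\ne0$. It tends to $p(p-1)/2$ at $0$ and to $1$ at $\pm\infty$. By homogeneity, $D_{\|\cdot\|^p}\asymp\Gamma$.

Inequality (3) follows from $\lambda(a+s)\le a+\lambda s\le a+s$. For (4), put $n_t=|v_t|+|h_t|$, so that $\|n\|\le\|v\|+\|h\|$. If $p\ge2$, then $\|h\|^p\le\Gamma\le\|n\|^{p-2}\|h\|^2$ by Hölder's inequality. If $p\le2$, then $\Gamma\le\|h\|^p$, and Hölder's inequality gives $\|h\|^p\le\Gamma^{p/2}\|n\|^{p(2-p)/2}$. The last claim follows from convexity and (3).

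(b) Discard the coordinates that vanish on the whole segment. Along the segment, $G$ is $C^1$, and it is $C^2$ except at finitely many points. At any other point $ru$, with $\|u\|=1$,
$$h^\top\nabla^2G\,h=\psi''(r)\langle J(u),h\rangle^2+\frac{(p-1)\psi'(r)}r\Big(\sum_t|u_t|^{p-2}h_t^2-\langle J(u),h\rangle^2\Big). \tag{16}$$
The expression in parentheses is nonnegative by the Cauchy–Schwarz inequality. Hence (16) is comparable to $c$ times the same expression for $\psi(r)=r^p$. Integrate twice and use (a).

(c) Write $D=D_{\|\cdot\|^q}$. If $\|h\|\le\|v\|/2$, apply (b) with $c=\|v\|^{q-p}$.

If $\|h\|>\|v\|/2$, then $(\|v\|+\|h\|)^{q-p}\Gamma(v,h)\asymp\|h\|^q$ by (4), and clearly $D(v,h)\lesssim\|h\|^q$. For a large constant $K$ and $\|h\|\ge K\|v\|$,
$$D(v,h)\ge(\|h\|-\|v\|)^q-\|v\|^q-q\|v\|^{q-1}\|h\|\ge\|h\|^q/2 .$$
For $\|v\|/2<\|h\|<K\|v\|$, convexity and the first case give $D(v,h)\ge D(v,h/(2K))\gtrsim\|h\|^q$. This proves the first estimate.

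Consequently $D(v,\lambda h)\asymp\|v\|^{q-p}\Gamma(v,\lambda h)$ when $\lambda\|h\|\le\|v\|$, and $D(v,\lambda h)\asymp\lambda^q\|h\|^q$ when $\lambda\|h\|\ge\|v\|$. The second estimate follows in each range, using (3) in the first. If $\lambda$ and $1$ lie in different ranges, pass through their common endpoint. ∎

### B.2 Proof of Theorem 2

**Cost.** The left side of (7) increases continuously from $0$ to $\infty$. To find $\alpha_t$ and $\beta_t$, evaluate it at the median of the values $|v_{it}|$ not yet classified. Comparison with $|g_t|$ classifies at least half of them, and these are added to the running sums $\alpha_t$ or $\beta_t$. With linear-time selection this takes $O(m)$ operations in total. The same method finds $R$.

**Step 1: a separable model.** Let $S(z)=\sum_ic_i\Gamma(v_i,z)$. We claim that
$$D_C(y,z)\lesssim\nu\iff S(z)\lesssim\nu. \tag{17}$$
Suppose $\|z\|\ge R$. By (4), (5) and (6), the points with $r_i\le R$ contribute $\gtrsim\nu(\|z\|/R)^q$ to $D_C(y,z)$ and $\gtrsim\nu(\|z\|/R)^p$ to $S(z)$. So either side of (17) forces $\|z\|\lesssim R$.

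For such $z$, the terms with $r_i\ge R$ in the two sums are comparable by (5). Each term with $r_i<R$ is $\lesssim\xi_iR^q$ in both sums, and by (6) these terms total $\lesssim\nu$. This proves (17).

**Step 2: the direction.** Equation (7) reads $\alpha_ts_t+\beta_ts_t^{p-1}=|g_t|$. Both summands are at most $|g_t|$, and one is at least $|g_t|/2$. Hence $|h_t|\asymp s_t$, and
$$|g_t|\asymp|h_t|\sum_ic_i(|v_{it}|+|h_t|)^{p-2}.$$
Thus $A:=-\langle g,h\rangle\asymp S(h)$. The function $\varphi(s)=s(a+s)^{p-2}$ is increasing, so $\varphi(s)s'\le\varphi(s)s+\varphi(s')s'$ for $s,s'\ge0$. Therefore
$$|\langle g,z\rangle|\lesssim A+S(z)\quad\text{for all }z. \tag{18}$$

**Step 3: descent.** Assume $C(y)-C_*\ge\nu$. Then $\langle g,y-x_*\rangle\ge\nu$, so some $z=\lambda(x_*-y)$ with $0<\lambda\le1$ has $\langle g,z\rangle=-\nu$. Since $C(y+z)\le C(y)$, we have $D_C(y,z)\le\nu$, and hence $S(z)\lesssim\nu$.

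Apply (18) to $\eta z$ with $0<\eta\le1$. By (3), $\eta\nu\lesssim A+\eta^\sigma\nu$. A small constant $\eta$ gives $A\gtrsim\nu$.

By (3), the vector $\bar h=(\nu/A)h$ therefore satisfies $S(\bar h)\lesssim(\nu/A)S(h)\lesssim\nu$. Now (17) and (5) give
$$C(y+\theta\bar h)-C(y)\le-\theta\nu+O(\theta^{\min(\sigma,q)}\nu).$$
Since $\min(\sigma,q)>1$, a small constant $\theta$ completes the proof. ∎

### B.3 Proof of Lemma 3

Every $\nabla\Psi_\mu(v)$ has dual norm at most $1$, so $\|\hat g\|_*\le1$. For $i\notin I$, the gradients of $\Psi_\mu$ and $\Psi_{2\mu}$ at $\hat y-x_i$ differ by at most $1-\psi'(\Lambda/2)\le\delta$, by (9).

It remains to show that $\langle\nabla F(y),y-\hat y\rangle\ge0$ whenever $\|y-\hat y\|\ge2\Lambda\mu$. We check this term by term. For $i\notin I$ it is the monotonicity of $\nabla\Psi_\mu$.

For $i\in I$, put $r=\|y-x_i\|$ and $\hat r=\|\hat y-x_i\|$, so that $r\ge\Lambda\mu\ge\hat r$. Let $a=\langle J(y-x_i),y-\hat y\rangle$ and $\hat a=\langle J(\hat y-x_i),y-\hat y\rangle$. Convexity of the norm gives $a\ge r-\hat r\ge\hat a$, and in particular $a\ge0$. Since $\psi'$ is nonnegative and increasing,
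$$\psi'(r/\mu)\,a\ \ge\ \psi'(\hat r/(2\mu))\,a\ \ge\ \psi'(\hat r/(2\mu))\,\hat a .$$
This is the required inequality for the $i$-th term. ∎

### B.4 Proof of Lemma 4

The linear term of $F$ does not affect $D_F$. We treat one summand and drop its index. If $r\le4$, then $Ph=h$. Since $\psi''(s)\asymp\psi'(s)/s\asymp s^{p-2}$ on $(0,5]$, Lemma 1(b) gives the claim.

Let $r>4$. Put $\tau=\langle\phi,h\rangle\in[-1,1]$ and $E=\|v+h\|-r-\tau\in[0,2]$. We have $v+h=(r+\tau)u+Ph$ and $\langle\phi,Ph\rangle=0$. Hence
$$\|v+h\|^p-(r+\tau)^p=D_{\|\cdot\|^p}\big((r+\tau)u,Ph\big)\asymp\Gamma(v,Ph).$$
By the mean value theorem,
$$D_{\|\cdot\|}(v,h)=E\asymp r^{1-p}\,\Gamma(v,Ph). \tag{19}$$
On $[r-1,r+1]$ we have $\psi'\asymp1$ and $\psi''\asymp e^{-r}$. Using $E^2\le2E$, we get
$$D_{\Psi_1}(v,h)=\psi'(r)E+D_\psi(r,\tau+E)\asymp E+e^{-r}(\tau+E)^2\asymp E+e^{-r}\tau^2 .$$
This proves $D_F\asymp\Omega$. The other two bounds follow from (4), because $\|P_ih\|\le2\|h\|$ and $r_i+\|P_ih\|\le3\bar r_i$. ∎

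### B.5 Proof of Lemma 5

For matrices, $\asymp$ refers to the positive semidefinite order. We use two published facts.

**(F1)** ([17, Theorem 3.1], with Gremban's reduction to Laplacians; see also [16].) Let $W$ be positive definite, symmetric and diagonally dominant, with $s$ nonzero entries. With probability $1-\eta$ one can construct a symmetric operator $Z\asymp W^{-1}$. Constructing and applying it take $s\,\mathrm{polylog}(s/\eta)$ expected operations.

**(F2)** ([21, Lemma 4].) Let $A$ have full column rank $n\ge2$ and rows $A_k$. Given numbers $\ell_k\ge A_k(A^\top A)^{-1}A_k^\top$, independent sampling yields, with probability at least $0.99$, a matrix $\tilde A$ consisting of $O(\log n\sum_k\ell_k)$ rescaled rows of $A$ with $\tilde A^\top\tilde A\asymp A^\top A$.

A computation that exceeds its stated cost by a large constant factor, or meets an undefined operation, is aborted and counted as a failure. The next lemma is essentially known [18–20]. We include a proof, using the scaling argument of [19].

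**Lemma 8.** *Let $A$ be an $s\times n$ matrix with at most two nonzero entries in each row, where $n\ge2$. Suppose that $M=A^\top A$ has its spectrum in $[1/U,U]$. With probability at least $0.9$, using $s\,\mathrm{polylog}(sU)$ operations, one can construct:*

- *a symmetric $Z\asymp M^{-1}$ that can be applied at the same cost;*
- *a matrix $\tilde A$ of $O(n\log n)$ rescaled rows of $A$ with $\tilde A^\top\tilde A\asymp M$.*

*Proof.* Change signs so that the two entries of each row have opposite signs, and call the result $\bar A$. For $\alpha>0$, the matrix $W_\alpha=\bar A^\top\bar A+\alpha I$ is positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative.

Call $v$ a scaling for $\alpha$ if $W_\alpha v>0$ entrywise. Then $v>0$, and with $V=\operatorname{diag}(v)$ the matrix $VW_\alpha V$ is diagonally dominant. So is $V(M+\alpha I)V$, which has the same diagonal and off-diagonal entries no larger in absolute value.

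The all-ones vector $\mathbf 1$ is a scaling for $\alpha=2nU$. Given a scaling for $2\alpha$, (F1) provides an operator comparable to $W_{2\alpha}^{-1}\asymp W_\alpha^{-1}$. Then $O(\log(nU))$ preconditioned Richardson steps find $v$ with $\|W_\alpha v-\mathbf 1\|_2\le1/2$, which is a scaling for $\alpha$. After $O(\log(nU))$ halvings we have $\alpha\le1/U$, and (F1) gives $Z\asymp(M+\alpha I)^{-1}\asymp M^{-1}$. We take $\eta$ small enough for a union bound over these calls.

Since $ZMZ\asymp M^{-1}$, we have $\|AZA_k^\top\|_2^2\asymp A_kM^{-1}A_k^\top$, and the latter numbers sum to $n$. A Gaussian projection with $O(\log s)$ rows estimates all these norms within constant factors, using $O(\log s)$ applications of $Z$. Now apply (F2). ∎

**Step 1: descent with an approximate oracle.** Let $N(z)^2=Q'(z)+\|z\|^2$, where $Q'$ is any positive semidefinite quadratic form, and let $N_*$ be the dual norm. A *$\gamma$-oracle* for $N$ maps a vector $b'$ to some $h$ with $N(h)\le1$ and $\langle b',h\rangle\ge N_*(b')/\gamma$.

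Consider $\Phi'(z)=\langle b',z\rangle+N(z)^2$. By (16) and Hölder's inequality, $D_{\Phi'}(z,h)\le(p-1)N(h)^2$. Let $h$ be the oracle's answer to $\nabla\Phi'(z)$. The step
$$z\mapsto z-\frac{\langle\nabla\Phi'(z),h\rangle}{2(p-1)}\,h$$
decreases $\Phi'$ by at least $N_*(\nabla\Phi'(z))^2/(4(p-1)\gamma^2)$.

Fix any $\bar z$ such that $\Delta:=\Phi'(z)-\Phi'(\bar z)>0$ and $\|\bar z\|^2\lesssim\Delta$. We have
$$X:=\langle\nabla\Phi'(z),z-\bar z\rangle=\Delta+D_{\Phi'}(z,\bar z-z)\ge\Delta+Q'(z-\bar z)+(\|z\|-\|\bar z\|)^2 .$$
Since $\|z-\bar z\|^2\le2(\|z\|-\|\bar z\|)^2+8\|\bar z\|^2$, it follows that $N(z-\bar z)^2\lesssim X$. Hence
$$N_*(\nabla\Phi'(z))^2\ge X^2/N(z-\bar z)^2\gtrsim\Delta.$$
We have shown, for a constant $c>0$:

> $(\ast)$ While $\Delta\gtrsim\|\bar z\|^2$, each step decreases $\Delta$ by at least $c\Delta/\gamma^2$.

**Step 2: boosting.** Let $b'\neq0$ and let $\bar z$ minimize $\Phi'$. Then $\Phi'(\bar z)=-N_*(b')^2/4$ and $\|\bar z\|\le N(\bar z)=N_*(b')/2$. By $(\ast)$, $O(\gamma^2)$ steps from $0$ reach a point with $\Phi'(z)\le-N_*(b')^2/8$. At this point
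$$-\langle b',z\rangle\ge N(z)^2+N_*(b')^2/8\ge N(z)N_*(b')/\sqrt2 .$$
So $O(\gamma^2)$ calls to a $\gamma$-oracle and to $\nabla Q'$ implement a $\sqrt2$-oracle.

**Step 3: sparsification.** From now on $N(z)^2=Q(z)+\|z\|^2$. Let $M(z,w)$ be the form in braces in (13) plus $\|z\|_2^2/d+\|w\|_2^2/m$. By the assumption on the minimizers,
$$Q(z)\le\min_wM(z,w)\le Q(z)+2\|z\|^2 .$$
The form $M$ is a sum of $O(md)$ squares, each involving at most two variables. Its eigenvalues and their reciprocals are at most $(mdU)^{O(1)}$. Lemma 8 gives a form $\tilde M\asymp M$ consisting of $O((m+d)\log(m+d))$ of these squares, reweighted. Put
$$\tilde Q(z)=\min_w\tilde M(z,w),\qquad\tilde N(z)^2=\tilde Q(z)+\|z\|^2 .$$
Then $\tilde N\asymp N$.

Call a computation *cheap* if it takes $(m+d)\,\mathrm{polylog}(mdU)$ operations. For fixed $z$ the variables $w_i$ decouple, so $\tilde Q$ and $\nabla\tilde Q$ are cheap. A second use of Lemma 8 gives a cheap operator $Z\asymp\tilde M^{-1}$. For any linear functional $\ell$, normalizing $Z\ell$ maximizes $\ell$ over the ellipsoid $\mathcal E=\{\tilde M\le1\}$ up to a constant factor. Both uses of Lemma 8 succeed with probability at least $0.8$.

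**Step 4: a cheap $O(\sqrt{\min(m,d)})$-oracle for $\tilde N$.** Let $\|b'\|_*=1$. Choose $z^*$ with $\tilde N(z^*)=1$ and $\langle b',z^*\rangle=\tilde N_*(b')$, and choose $w^*$ with $(z^*,w^*)\in\mathcal E$.

*Case $d\le m$.* Maximize $\langle b',z\rangle$ approximately over $\mathcal E$. The result satisfies $\langle b',z\rangle\gtrsim\tilde N_*(b')$, $\tilde Q(z)\le1$ and $\|z\|\le\|z\|_2\lesssim\sqrt d$. Normalizing it gives an $O(\sqrt d)$-oracle.

*Case $m<d$.* Let $Tw$ be the minimizer of $\tilde M(\cdot,w)$. The map $T$ is linear, and both $T$ and $T^\top$ are cheap. Each $(Tw)_t$ is a convex combination of $0$ and the numbers $u_{it}w_i$. Hence
$$\|Tw\|^p\le\sum_{i,t}|u_{it}w_i|^p\le\|w\|_p^p\le\|w\|_2^p .$$
So $\|Tw\|\lesssim\sqrt m$ on $\mathcal E$. Moreover,
$$\tilde M(z,w)=\tilde M(Tw,w)+\tilde M(z-Tw,0). \tag{20}$$

The first candidate is $h_1=Tw$, where $(z,w)$ approximately maximizes $\langle b',Tw\rangle$ over $\mathcal E$. It satisfies
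$$\tilde N(h_1)\lesssim\sqrt m,\qquad\langle b',h_1\rangle\gtrsim|\langle b',Tw^*\rangle| .$$

For the second candidate, write $\tilde M(z,0)=\sum_t\omega_tz_t^2$ and put $H(z)=\sum_t\max(\omega_tz_t^2,|z_t|^p)$. The vector $z'=z^*-Tw^*$ has $\|z'\|\lesssim\sqrt m$, and $\tilde M(z',0)\le1$ by (20). Thus $H(z'/\sqrt m)\lesssim1$. For $\lambda>0$ define
$$z(\lambda)_t=\operatorname{sgn}(b'_t)\min\big\{\lambda|b'_t|/\omega_t,\ (\lambda|b'_t|)^{1/(p-1)}\big\}.$$
The number $s=|z(\lambda)_t|$ solves $\max(\omega_ts,s^{p-1})=\lambda|b'_t|$. Arguing as for (18), we obtain
$$H(z(\lambda))=\lambda\langle b',z(\lambda)\rangle,\qquad\lambda|\langle b',z\rangle|\le H(z(\lambda))+H(z)\quad\text{for all }z.$$
We have $(mdU)^{-O(1)}\le H(z(1))\le1$, and doubling $\lambda$ multiplies $H(z(\lambda))$ by a factor in $[2,4]$. So $O(\log(mdU))$ doublings find $h_2=z(\lambda)$ with $1\le H(h_2)\le4$. Then
$$\tilde N(h_2)\lesssim1,\qquad\langle b',h_2\rangle\ge1/\lambda\gtrsim|\langle b',z'\rangle|/\sqrt m .$$
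Since $z^*=Tw^*+z'$, the better of the normalized nonzero candidates gives an $O(\sqrt m)$-oracle.

**Step 5: conclusion.** By Steps 2 and 4, a $\sqrt2$-oracle for $\tilde N$ needs $O(\min(m,d))$ cheap computations. This is $md\,\mathrm{polylog}(mdU)$ operations. After rescaling, it is an $O(1)$-oracle for $N$. The gradient of $Q$ costs $O(md)$. By $(\ast)$ with $\bar z=z^\circ$, $O(\log U)$ steps from $0$ reach $\Phi(z)\le\Phi(z^\circ)+\zeta$, and further steps do not increase $\Phi$. ∎

### B.6 Proof of Theorem 6

Put $B=\sum_i\pi_i\le1$ and $\rho=\min\{1,(\nu/B)^{1/\kappa}\}$. Then $\nu\le\rho\le1$ and $B\rho^\kappa\le\nu$. Draw an index $j$ with probability $\pi_j/B$, and let $u=u_j$.

**Step 1: a surrogate.** For $p\le2$, define
$$S(\tau,z)=\sum_i\xi_i\Big[\bar r_i^{\,1-p}\,\Gamma(v_i,\tau P_iu+z)+e^{-r_i}\tau^2\langle\phi_i,u\rangle^2\Big].$$
For $p>2$, let $Q$ be given by (13) with $a_{it}=\xi_i\bar r_i^{\,1-p}|v_{it}|^{p-2}\le1$ and $a_i=\xi_ie^{-r_i}\le1$, and define
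$$S(\tau,z)=Q(\tau u+z)+|\tau|^p\sum_i\pi_i\|P_iu\|^p .$$
In both cases $S$ is nonnegative, jointly convex, and zero at the origin. We claim that for all $\tau$ and $z$,
$$S(\tau,z)+B\|z\|^\kappa\asymp\Omega(\tau u+z)+B\|z\|^\kappa. \tag{21}$$

Let $p\le2$. The terms with $r_i\le4$ in $S$ and $\Omega$ coincide. For $r_i>4$, put $s=\langle\phi_i,z\rangle$, so that $P_i(\tau u+z)=(\tau P_iu+z)-su_i$. Both $r_i^{1-p}\Gamma(v_i,su_i)=r_i^{1-p}(r_i+|s|)^{p-2}s^2$ and $e^{-r_i}s^2$ are at most $\|z\|^2/r_i$. The last claim of Lemma 1(a) now gives (21).

Let $p>2$. For $r_i\le4$, the minimizing $w_i$ in $Q(h)$ is $0$. For $r_i>4$, we have $a_{it}=\xi_i|u_{it}|^{p-2}/r_i$ and $\langle\phi_i,P_ih\rangle=0$, so
$$\sum_ta_{it}(h_t-u_{it}w_i)^2=\sum_ta_{it}(P_ih)_t^2+\frac{\xi_i}{r_i}\big(w_i-\langle\phi_i,h\rangle\big)^2 .$$
After adding $a_iw_i^2$, the minimizing $w_i$ lies between $0$ and $\langle\phi_i,h\rangle$. Thus $|w_i|\le\|h\|$, as Lemma 5 requires. Since $a_i\le\xi_i/r_i$, the minimum of the terms involving $w_i$ is within a factor $2$ of $a_i\langle\phi_i,h\rangle^2$. Also $\Gamma(v,h)\asymp\sum_t|v_t|^{p-2}h_t^2+\|h\|^p$. Therefore
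$$\Omega(h)\asymp Q(h)+\sum_i\pi_i\|P_ih\|^p,$$
and (21) follows from $\|P_iz\|\le2\|z\|$.

**Step 2: a comparison point.** Assume (14). By (12), $\Omega(h^\circ)\lesssim\nu$ and $\mathbb E\|P_jh^\circ\|^\kappa\lesssim\nu/B$. Also $\|P_jh^\circ\|\le2$. By Markov's inequality, $\|P_jh^\circ\|\lesssim\rho$ with probability at least $3/4$. Assume this event.

Write $h^\circ=\tau^\circ u+P_jh^\circ$, where $\tau^\circ=\langle\phi_j,h^\circ\rangle\in[-1,1]$. Consider the grid
$$\mathcal T=\{0\}\cup\{\pm2^l\rho:\ l=0,1,\dots,\ 2^l\rho\le1\},$$
which has $O(\log(2/\nu))$ elements. If $|\tau^\circ|<\rho$, take $\tau=0$ and $z^\circ=h^\circ$. Otherwise multiply $(\tau^\circ,P_jh^\circ)$ by a factor in $[1/2,1]$ to obtain $(\tau,z^\circ)$ with $\tau\in\mathcal T$. By (21), there is a constant $K_1=K_1(p)$ such that in either case
$$\langle g,\tau u+z^\circ\rangle\le-\nu/2,\qquad\|z^\circ\|\le K_1\rho,\qquad S(\tau,z^\circ)\le K_1\nu .$$
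Put $K=2(K_1+K_1^\sigma+2)$ and
$$\Phi_\tau(z)=K\langle g,\tau u+z\rangle+S(\tau,z)+\nu(\|z\|/\rho)^\sigma .$$
Then $\Phi_\tau(z^\circ)\le-2\nu$.

**Step 3: minimization.** The procedure tries every $\tau\in\mathcal T$. For the value found in Step 2, it obtains $z$ with $\Phi_\tau(z)\le\Phi_\tau(z^\circ)+\nu\le-\nu$ as follows.

If $p\le2$, then $\sigma=p$, so $\Phi_\tau$ is a sum of convex functions of single coordinates. Their derivatives are $O(1)$ on $[-K_1\rho,K_1\rho]$. Indeed, $\|g\|_*\le2$, $\nu\le\rho$, and the derivative of $(a+s)^{p-2}s^2$ is at most $2(a+s)^{p-1}$. Bisection on each derivative reaches error $\nu/d$ per coordinate in $O(md\log(2d/\nu))$ operations in total.

If $p>2$, then $(\rho^2/\nu)\Phi_\tau$ has the form in Lemma 5 up to an additive constant, and its coefficients in (13) are at most $1/\nu$. By (21) and (12),
$$\Phi_\tau(0)-\Phi_\tau(z^\circ)\le2K\|z^\circ\|+S(\tau,0)\lesssim1 .$$
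Apply Lemma 5 with $\zeta=\rho^2$ and $U=O(1/\nu)$. The overall probability of success is at least $(3/4)^2>1/2$.

**Step 4: the output.** Whenever a computed $z$ satisfies $\Phi_\tau(z)\le-\nu$, put
$$A=-K\langle g,\tau u+z\rangle\ \ge\ \nu+S(\tau,z)+\nu(\|z\|/\rho)^\sigma .$$
Let $\lambda=\nu/A\le1$ and $\bar h=\lambda(\tau u+z)$. Then $\langle g,\bar h\rangle=-\nu/K$. By convexity,
$$S(\lambda\tau,\lambda z)+\nu(\|\lambda z\|/\rho)^\sigma\le\nu .$$
Hence $\|\lambda z\|\le\rho$ and $\|\bar h\|\le2$, and (21) gives $\Omega(\bar h)\lesssim\nu$.

Return $h=\theta\bar h$, where $\theta\le1/4$ is a constant. By convexity, (12) and (3),
$$\langle\nabla F(y+h),h\rangle\le F(y+2h)-F(y+h)\le\langle g,h\rangle+D_F(y,2h)\le-\theta\nu/K+O(\theta^\sigma\nu).$$
For small $\theta$ this is at most $-\theta\nu/(2K)$. ∎

### B.7 Proof of Theorem 7

The costs are non-increasing by construction. Put $L=C(y_{(0)})^{1/q}$, which we may assume positive. By the triangle and Jensen inequalities,
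$$\|y-x_*\|\le C(y)^{1/q}+C_*^{1/q}\quad\text{for all }y. \tag{22}$$

**(a)** The inequality $C(y)-C_*\le2\nu$ holds initially, and accepted steps preserve it. By Theorem 2, a step is rejected only if $C(y)-C_*<\nu$, so halving preserves it too. Hence at most $4/\theta$ steps are accepted at any one value of $\nu$. This gives the first bound in (15), with $k_0=\lfloor4/\theta\rfloor+1$.

Let $h=y_{(k)}-x_*$ and $\kappa'=\max(\kappa,q)$. By (22), $\|h\|\le2L$. The points with $r_i^*:=\|x_*-x_i\|\le2L$ carry at least half of the weight. Since $\nabla C(x_*)=0$, (4) and (5) give
$$C(y_{(k)})-C_*\gtrsim\sum_i\xi_i(r_i^*+\|h\|)^{q-\kappa'}\|h\|^{\kappa'}\gtrsim L^{q-\kappa'}\|h\|^{\kappa'} .$$
This proves the second bound.

**(b)** We analyze Algorithm 2.

*One phase.* Rescale so that $\mu=1$, and let $y^*\in\mathcal B$ minimize $F$. By Lemma 3 and the choice of $h$, the gap $\Delta=F(y)-F(y^*)$ never increases. Initially $\Delta\le4\Lambda$, because $\|\nabla F\|_*\le2$.

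Suppose $\|\nabla F(y)\|_*>\delta$. By (12), a steepest-descent step of length $s\le1$ decreases $F$ by at least $\delta s-O(s^\sigma)$. Hence
$$\Delta\gtrsim\delta^{\sigma/(\sigma-1)}. \tag{23}$$
So one of the values of $\nu$ tried in the round lies in $(\Delta/(8\Lambda),\ \Delta/(4\Lambda)]$. For this value put
$$\lambda=\frac{\nu}{\langle\nabla F(y),y-y^*\rangle}\le\frac\nu\Delta\le\frac1{4\Lambda},\qquad h^\circ=\lambda(y^*-y).$$
Since $\|y^*-y\|\le4\Lambda$ and $F(y+h^\circ)\le F(y)$, the vector $h^\circ$ satisfies (14).

By Theorem 6, each round decreases $\Delta$ by $\gtrsim\Delta/\Lambda$ with conditional probability at least $1/2$. By (23), the phase ends after $O(\log^2(1/\delta))$ rounds in expectation. Each round takes $md\,\mathrm{polylog}(md/\delta)$ operations. When the phase ends, Lemma 3 gives
$$\|\nabla f_\mu(y)\|_*\le\|\nabla f_{2\mu}(\hat y)\|_*+2\delta. \tag{24}$$

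*All phases.* We have $\psi'(r)\le\min(1,r)^{p-1}\le r^{\sigma-1}$. By Jensen's inequality, the initial $\mu$ satisfies $\|\nabla f_\mu(y_{(0)})\|_*\le(L/\mu)^{\sigma-1}=\delta$. There are $O(\log(1/\delta))$ phases. By (24), the output therefore satisfies $\eta:=\|\nabla f_\mu(y)\|_*\lesssim\delta\log(1/\delta)$, with $\mu\le\delta L$. By (9), convexity and (22),
$$C(y)-C_*\le p\mu+\eta\|y-x_*\|\le p\delta L+\eta\,(C(y)-C_*)+2\eta L .$$
With $\delta=c\varepsilon^2$ and $c$ small, this gives $C(y)-C_*\le\varepsilon L$, whatever random choices were made. Taking $\varepsilon=2^{-1},\dots,2^{-k}$ proves the bounds on the cost and on the number of operations. The number of logarithmic factors does not depend on $p$.

*The iterates.* Suppose that the data are not collinear. For $x_i\ne x_*$, put $v_i=x_*-x_i$ and $P_ih=h-\langle J(v_i),h\rangle v_i/\|v_i\|$. By homogeneity, (19) holds whenever $\|h\|<\|v\|/4$. Since $0\in\partial C(x_*)$, (19) and (4) give, for small $h$,
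$$C(x_*+h)-C_*\ge\sum_{x_i\ne x_*}\xi_iD_{\|\cdot\|}(v_i,h)\gtrsim\sum_{x_i\ne x_*}\xi_i\|v_i\|^{1-\kappa}\|P_ih\|^\kappa .$$
The kernel of $P_i$ is the line $\mathbb Rv_i$, and these lines do not all coincide. So the right side is at least $c'\|h\|^\kappa$, where $c'>0$ depends on the instance. By convexity, $x_*$ is the only minimizer, and every point of sufficiently small excess cost lies in the neighborhood where this bound holds. The bound on $\|y_{(k)}-x_*\|$ follows.

**(c)** For $y_{(0)}=\sum_i\xi_ix_i$, Jensen's inequality gives $\|y_{(0)}-x_*\|\le C_*^{1/q}$. Minkowski's inequality then gives $C(y_{(0)})\le2^qC_*$. Apply (a) or (b) with $k=O(\log(1/\varepsilon))$. ∎
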